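\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hel}{\mathsf{H}^2}

\begin{document}
\title{Distributed State Estimation with Short Broadcasts over Unknown Switching Digraphs: Centralized Accuracy Can Require a Near-Linear Dwell Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much $N$ identical noisy sensors gain from cooperating over a directed graph that changes from time to time. Each node broadcasts $B$ bits per step, and is not told which nodes, or how many, hear it. Fresh information is known to suffice for stability. We show that worst-case accuracy also depends on the age of the graph. For each $T$ there is a random digraph of diameter $o(\log N)$ with the following property. For $T$ steps after a switch to it, no algorithm gives a designated node a smaller mean-square error than a centralized Kalman filter that has used only $TBN^{o(1)}$ sensors since the switch. This holds for every linear-Gaussian plant, and for nonlinear, randomized and fully interactive algorithms. For messages of at least polylogarithmic length, an algorithm that is not told the switching times averages that many sensors (or all $N$), up to a factor $N^{o(1)}$. For scalar unstable plants, these bounds determine the optimal worst-case error up to such a factor. In particular, with small process noise and $N^{o(1)}$-bit messages, centralized accuracy requires a dwell time of $N^{1-o(1)}$ steps in the worst case, although flooding takes $o(\log N)$ steps.
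\end{abstract}

\section{Introduction}
A Kalman filter that receives $N$ independent measurements of the same output sees its measurement-noise covariance divided by $N$. This gain is a main reason for deploying many inexpensive sensors. In a network, measurements travel over several hops in short messages, and may reach a node along many routes. A basic question is then: how much of the factor $N$ survives when the graph is unknown and changes with time?

Mitra, Richards, Bagchi and Sundaram \cite{mitra} showed that stability asks very little of the graph. Their observer attaches a freshness-index to each estimate, and every node copies the freshest estimate on offer. It tracks any jointly observable noise-free plant, even if the graph changes at every step. Each part of the state, however, is taken from a single source node, so redundant sensors do not reduce the noise. One would like an observer that is as indifferent to switching and also averages. We show that on directed graphs, with short broadcasts, no such observer exists.

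\textbf{Related Work}: Consensus-based Kalman filters \cite{olfati,battistelli} average the information of neighbors. Covariance intersection \cite{julier} keeps the result consistent when measurements are counted more than once. Recent work on switching and random graphs \cite{koo,dolee} gives stability conditions for particular observers. These results concern specific update rules.

Dasaratha and He \cite{dasaratha} show that common predecessors can confound Bayesian agents and destroy most of the information in an acyclic network. Confounding is also the starting point of our construction. Their agents report their own beliefs, whereas our nodes may encode anything and may use feedback to learn the graph. The lower bounds of \cite{kearns,pal} likewise concern a prescribed rule on an acyclic network. Bounds valid for all protocols are known when every sensor writes directly to a fusion center or a blackboard \cite{barnes}. For a scalar Gaussian mean, those bounds are of the centralized order $1/N$.

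The closest result in our communication model is due to Kuhn and Oshman \cite{kuhn}. They prove that counting the nodes of a digraph of diameter two to relative error $\epsilon$ takes $\Omega(\min\{N,\epsilon^{-2}\}/B)$ steps. Estimation is a far more tolerant task, since the mean of any half of the measurements is optimal within a factor of two. Moreover, every graph of diameter two has a node that hears about $\sqrt N$ others directly.

\textbf{Contributions}: Our main result, Theorem \ref{thm:lower}, says that for $T$ steps after a switch, a network of $N$ sensors may be worth only $TBN^{o(1)}$ of them. Up to the last factor, this is the number of raw measurements that one node could have read out in that time. The graph is constant during these steps, its diameter is $o(\log N)$, and every node has a sensor and a unique identifier. In particular, reaching a mean-square error of $N^{-1+o(1)}$ from one noisy measurement per node can take $N^{1-o(1)}/B$ steps on a fixed graph (Corollary \ref{cor:static}).

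Theorem \ref{thm:upper} shows that this linear growth in $T$ can be attained, by combining the freshness rule of \cite{mitra} with a gradually learned tree. For a scalar unstable plant with process-noise variance $q\le1$, the optimal worst-case mean-square error on a graph of age $t$ is therefore
\[
N^{\pm o(1)}\Big(q+\frac{1}{\min\{N,tB\}}\Big).
\]
Here the bound on the diameter tends to infinity and is $o(\log N)$, and $t$ and $B$ exceed polylogarithmic thresholds (Corollary \ref{cor:law}).

\section{Problem Formulation and Background}
\textbf{System and Measurement Model}: The plant and the sensors of the nodes $i\in\{1,\dots,N\}$, $N\ge2$, obey
\begin{equation}
x[k+1]=Ax[k]+w[k],\quad y_i[k]=C[k]x[k]+v_i[k].
\label{eq:model}
\end{equation}
The matrix $C[k]$ has $r$ rows and is common to all nodes. The vectors $x[0]$, $w[k]$ and $v_i[k]$ are independent, centered and Gaussian, and $v_i[k]$ has identity covariance.

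\textbf{Communication Network Model}: At time $k$, each node takes its measurement, outputs an estimate $\hat x_i[k]$, and broadcasts one message of $B$ bits. The message reaches its out-neighbors in a digraph $\mathcal G[k]$, who learn the identifier of the sender and can use the message from time $k+1$. A node is told neither its out-neighbors nor its out-degree.

In a \emph{$B$-bit algorithm}, estimates and messages are arbitrary measurable functions of the node's identifier, its measurements, the messages it has received, and random bits that may be shared by all nodes. Memory and computation are unrestricted. The graph sequence is independent of the noise and of the random bits. We write $e_i[k]=\hat x_i[k]-x[k]$.

A digraph has diameter at most $\tau$ if every node reaches every other along a directed path with at most $\tau$ edges. We say that the graph has \emph{age at least $t$} at time $k$ if $\mathcal G[k-t]=\dots=\mathcal G[k-1]$. The \emph{dwell time} is the time between switches. Throughout, $\log$ has base two and $c_0,c_1,\dots$ are absolute constants.

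\textbf{Background}: Fix $k$ and write $x[t]=\Phi_t\zeta$ for $t\le k$, where $\zeta$ is a standard Gaussian vector. A centralized Kalman filter with $n_t$ sensors at time $t$, that is, with measurement-noise covariance $I/n_t$, has error covariance
\begin{equation}
P[k]=\Phi_kJ^{-1}\Phi_k^T,\quad
J=I+\sum_{t=0}^kn_t\Phi_t^TC[t]^TC[t]\Phi_t .
\label{eq:kalman}
\end{equation}
We allow non-integer $n_t$, and use \eqref{eq:kalman} to express accuracy as a number of sensors.

\section{An Illustrative Example}
Suppose that $n$ nodes each hear the same $D$ \emph{hubs}, and one further node that nobody else hears. Each reports the mean of the $D+1$ measurements it receives. The average of the reports gives every hub the weight $1/(D+1)$. Its variance is thus at least $D/(D+1)^2$, however large $n$ is. A reporting node should discard the hubs, but it cannot tell them from its private neighbor.

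An algorithm has three ways out. First, if the graph is strongly connected, some node can discover the hubs and announce them. Second, a node that hears the hubs can subtract their contribution. Third, the node that collects the reports can ask for the reporting nodes' own measurements instead.

Our construction answers these in turn. All feedback passes through one node, and the hubs are too many to be announced in $T$ steps. Each reporting node hears a random subset of the hubs, which is too long to describe. Finally, reports are collected in small groups, and the collectors are hidden among new hubs of their own kind, level after level.

Some information still gets through. For example, a rare signal that no hub happens to send stands out, and can be passed on. The proof shows that all such effects together gain only a polylogarithmic factor per level.

\section{Algorithm}
\label{sec:algo}
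Algorithm \ref{alg:main} knows $N$ and a bound $\tau$ on the diameter, and has an integer parameter $m\ge1$. Time is divided into \emph{frames} of $2\tau$ steps, numbered $f=0,1,\dots$. Block $p\ge0$ is the set of nodes with identifiers in $(pm,(p+1)m]$. Let $Y_i[t]=\lfloor Ny_i[t]\rfloor$. Rounding and residues are taken coordinatewise.

\begin{algorithm}[t]
\caption{}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Probing:} At the start of frame $f$, every node in the blocks $f\bmod 2^g$, $0\le g\le\lceil\log N\rceil$, launches a probe. Probes are flooded for $\tau$ steps. On first hearing a probe, a node keeps one path by which it came, and appends itself.
\State \textbf{Pointers:} During the next $\tau$ steps, node 1 floods the list of paths that it obtained. At the end of the frame, each node $i\ne1$ that finds itself on a listed path takes its successor on the first such path as its parent. Other nodes keep their old parents, if any.
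\State \textbf{Summation:} At time $t$, node $i$ creates a packet with stamp $t$, value $Y_i[t]\bmod N^3$, and count $1$. At times $t,\dots,t+\tau-1$, each node $i\neq1$ adds up the packets with stamp $t$ that it holds, broadcasts the result addressed to its parent, and deletes it. Only the addressee keeps a packet. At time $t+\tau$, node 1 adds up its packets with stamp $t$ to form a \emph{total}.
\State \textbf{Freshness:} Each node keeps and broadcasts the total with the latest stamp that it has seen. Stamps more than $2\tau$ steps old are dropped.
\State \textbf{Decoding:} Given a total with stamp $s$, value $\Sigma$ and count $n$, node $i$ takes a residue $\delta'$ of $\Sigma-nY_i[s]$ modulo $N^3$ of least absolute value, and forms $\bar y_i=(Y_i[s]+\delta'/n)/N$.
\end{algorithmic}
\end{algorithm}

\textbf{Discussion of Algorithm \ref{alg:main}}: Lines 1--2 refresh the routes of the first $2^gm$ nodes every $2^g$ frames. A switch therefore need not be detected. Line 3 is standard tree aggregation \cite{madden}. An outdated pointer may lose a packet, but cannot duplicate it. Line 4 is the rule of \cite{mitra}. Line 5 is modular coding with side information \cite{zamir}, which keeps messages short when the state is unbounded.

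\section{Performance Limits and Guarantees}
\subsection{Statement of the Results}
The proofs are in the appendices. For an integer $L\ge1$ and a sufficiently large $c_0$, put
\begin{equation}
\Gamma=N^{5/L}(c_0\log N)^{2L+2}.
\label{eq:gamma}
\end{equation}
If $L\to\infty$ and $L\le\sqrt{\log N}$, then $\Gamma=N^{o(1)}$.

\begin{theorem}
\label{thm:lower}
For all $N\ge2$ and $L,T,B\ge1$, there is a distribution on digraphs of diameter at most $2L$ with the following property. Take any system \eqref{eq:model}, any $B$-bit algorithm, any time $t_0$, and any graphs before $t_0$. Draw a graph from the distribution and use it at times $t_0,\dots,t_0+T-1$. Then, for $t_0\le k\le t_0+T$ and every vector $g$,
\[
\E\,(g^Te_1[k])^2\ \ge\ g^TP[k]g .
\]
Here $P[k]$ is given by \eqref{eq:kalman} with $n_t=N$ for $t<t_0$ and $n_t=TB\Gamma$ for $t\ge t_0$. The expectation includes the draw of the graph.
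\end{theorem}

Taking $A=1$, no process noise, and $C[k]=0$ for $k\ge1$ gives a statement about averaging alone.

\begin{corollary}
\label{cor:static}
Let each node make one measurement $\theta+v_i$ at time $0$, where $\theta,v_1,\dots,v_N$ are independent standard normal variables. For every $B$-bit algorithm and all $T,L\ge1$, there is a fixed digraph of diameter at most $2L$ on which the mean-square error of node 1 at time $T$ is at least $1/(1+TB\Gamma)$.
\end{corollary}

The next theorem gives the matching growth rate.

\begin{theorem}
\label{thm:upper}
Let $B\ge c_1\tau(r+\log N)\log N$ and $m=\lfloor B/(c_1\tau\log^2N)\rfloor$. Then Algorithm \ref{alg:main} uses at most $B$ bits per message. Suppose that at time $k$ the graph has age at least $t\ge8\tau$ and diameter at most $\tau$. Then every node $i$ holds a total with stamp $s\in[k-2\tau,k-\tau]$ and count
\[
n\ge\min\{N,\ tm/(16\tau)\},
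\]
and $\E\|\bar y_i-C[s]x[s]\|^2\le c_2r/n$.
\end{theorem}

Now let the plant be scalar, with $A=a$, $C[k]=1$, $\E x[0]^2=1$ and $\E w[k]^2=q\in[0,1]$. Define the optimal worst-case error
\[
\mathcal E(t)=\inf\ \limsup_{k\to\infty}\ \sup\ \max_i\E\,e_i[k]^2 .
\]
The infimum is over $B$-bit algorithms. The supremum is over sequences of graphs of diameter at most $\tau$ whose age at time $k$ is at least $t$.

\begin{corollary}
\label{cor:law}
Fix $|a|>1$, and put $t_a=\lceil\ln N/(2\ln|a|)\rceil$.
\begin{enumerate}
\item[(i)] Redraw the graph of Theorem \ref{thm:lower} independently at every multiple of $T$. Then every $B$-bit algorithm has $\E e_1[k]^2\ge c_a/(TB\Gamma)$ whenever $k\bmod T\ge t_a$, where $c_a>0$ depends only on $a$.
\item[(ii)] Let $N\to\infty$ and $\tau\to\infty$, with $\tau=o(\log N)$. Uniformly over $q\in[0,1]$, $t\ge8\tau$ and $B\ge2c_1\tau\log^2N$,
\[
\mathcal E(t)=N^{\pm o(1)}\Big(q+\frac1{\min\{N,tB\}}\Big).
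\]
\end{enumerate}
\end{corollary}

\subsection{Implications}
\begin{remark}
Let $q\le1/N$ and $B=N^{o(1)}$. With unlimited messages, flooding attains the error $N^{-1+o(1)}$ on graphs of diameter $o(\log N)$. By Corollary \ref{cor:law}, $B$-bit algorithms need a dwell time of $N^{1-o(1)}$ to guarantee this. One switch every $N^{1-\epsilon}$ steps keeps their error above $N^{-1+\epsilon-o(1)}$ at all but a vanishing fraction of times. Algorithms with several consensus iterations per sample are covered by Theorem \ref{thm:lower} as well: count each iteration as a step, and set $C[k]=0$ between samples.
\end{remark}

\begin{remark}
A factor $N^{\Omega(1/L)}$ in \eqref{eq:gamma} is necessary. A graph of diameter $2L$ has a node with at least $N^{1/(2L)}-1$ in-neighbors, and the mean over the largest in-neighborhood can be flooded. We have not optimized the constant $5$.
\end{remark}

\begin{remark}
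The lower bound is a worst-case statement about finite-precision messages and unknown directed graphs. If the current graph is known, or if it is undirected, every node can find a valid parent in $O(\tau)$ steps. The bound does not cover algorithms that are told their out-degrees, as broadcast versions of push-sum \cite{kempe} are.
\end{remark}

\section{Conclusion}
Over unknown switching digraphs, the age of the information governs stability, while the age of the graph limits the worst-case benefit of redundant sensors. On graphs of small diameter, that benefit grows linearly in the number of bits broadcast since the last switch, up to subpolynomial factors. It remains open whether knowledge of out-degrees changes this law, and what the exact dependence on the diameter is.

\appendices
\section{Proof of Theorem \ref{thm:lower}}
The theorem follows from a bound on how much node 1 can learn about the sum of the measurement noises.

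\begin{proposition}
\label{prop:core}
For all $N\ge2$ and $L,b\ge1$, there is a random digraph of diameter at most $2L$ with the following property. Let the nodes hold inputs $\xi_i$, independent of each other and of the graph, and let $s_i=s_i(\xi_i)$ be standard normal. Run any deterministic protocol with $b$ rounds. In each round, every node broadcasts one bit, determined by its identifier, its input, its set of in-neighbors, and their earlier bits. If $\mathcal V$ is the final view of node 1, then
\[
\E\Big[\E\Big[\sum_is_i\,\Big|\,\mathcal V\Big]^2\Big]\le b\,\Gamma .
\]
\end{proposition}

We first outline the argument. The graph is a forest in which every link is hidden among hubs. We project $\sum_is_i$ onto the messages of successive levels, keeping one bounded martingale for each subtree. A martingale that grows too large is stopped, and we call this an overflow. The discarded parts are orthogonal despite the feedback, so their cost is linear in the number of overflows (Lemma \ref{lem:decomp}). For any \emph{fixed} feedback string, more than $O(b)$ overflows are exponentially unlikely. A union bound over the $2^b$ strings then covers the actual feedback (Lemma \ref{lem:overflow}).

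We write $\|X\|_2=(\E X^2)^{1/2}$, and call the $b$ bits sent by a node its \emph{transcript}.

\subsection{The graph}
Put $\kappa=\lceil\log(8N)\rceil\ge4$. By adding idle rounds we assume $b\ge\kappa$, which costs at most a factor $\kappa$ in the final bound. Put
\[
\Delta=\lceil N^{1/L}\rceil\ge2,\qquad D=240\,\kappa b\Delta^2 .
\]
If $N\le2D$, take the complete graph; the trivial bound $N$ suffices. Assume from now on that $N>2D$.

Let $\mu_0=1$ and $\mu_{\ell+1}=1+\Delta(1+\mu_\ell)$. Then $\mu_\ell\ge\Delta^\ell$ and $\mu_{\ell+1}\le3\Delta\mu_\ell$. Let $h$ be the largest integer with $1+2D\sum_{\ell\le h}\mu_\ell\le N$, so that $0\le h\le L-1$. Dividing the remainder successively by $\mu_h,\dots,\mu_0$ gives
\begin{gather*}
N=1+\sum_{\ell=0}^hd_\ell\mu_\ell,\qquad 2D\le d_h\le7D\Delta,\\
2D\le d_\ell\le2D+3\Delta\quad(\ell<h).
\end{gather*}
Set $\nu_h=d_h$ and $\nu_\ell=d_\ell+\Delta\nu_{\ell+1}$. Partition $\{2,\dots,N\}$ into fixed sets $V_\ell$ of $\nu_\ell$ \emph{collectors}, for $0\le\ell\le h$, and $M_\ell$ of $\Delta\nu_{\ell+1}$ \emph{mixers}, for $0\le\ell<h$. Each collector in $V_{\ell+1}$ owns $\Delta$ \emph{slots}. Independently for each $\ell<h$, draw edges as follows.
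\begin{enumerate}
\item Order $V_\ell$ uniformly at random. The first $d_\ell$ nodes are the \emph{hubs} of level $\ell$. The others fill the slots of $V_{\ell+1}$ in order.
\item Place the mixers $M_\ell$ in the same slots, one per slot, in an independent uniform order. If a slot of $v$ contains the collector $c$ and the mixer $u$, add the edges $c\to u\to v$, and write $c=c(u)$.
\item For each $u\in M_\ell$, draw $p_u$ uniformly from $\{D,\dots,2D-1\}$. Add an edge to $u$ from each of the first $p_u$ hubs of level $\ell$ according to an independent fair coin.
\end{enumerate}
All nodes of $V_h$ are hubs. Finally, node 1 hears every hub, and every node hears node 1.

If we delete node 1 and the edges of step 3, we are left with a forest of in-trees rooted at the hubs. Let $\mathcal T_i$ be the subtree rooted at $i$. Each node of the forest reaches its root within $2h$ steps, so the diameter is at most $2h+2\le2L$.

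The orderings in steps 1 and 2 form the \emph{skeleton}. The \emph{private variables} of a collector consist of its input. Those of a mixer $u$ are $\xi_u$, $p_u$ and its coins. We may assume that the protocol is defined for every set of in-neighbors, by extending it arbitrarily.

\subsection{Two inequalities}
For probability vectors $P,Q$, let $\Hel(P,Q)=\frac12\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2\in[0,1]$. The first lemma is a standard step in information complexity \cite{baryossef}.

\begin{lemma}
\label{lem:hide}
Let $S$ be a uniformly random subset of a finite set $K$, and let $Z=\phi(S)\in\{0,1\}^b$. Let $P_j^+$ and $P_j^-$ be the laws of $Z$ given $j\in S$ and given $j\notin S$. Then $\sum_{j\in K}\Hel(P_j^+,P_j^-)\le1.5\,b$.
\end{lemma}
\begin{proof}
Let $\bar P$ be the law of $Z$. Relative entropy in nats is at least $2\Hel$, and $\mathsf H$ is a metric. Hence the mutual information satisfies
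\[
I(1_{j\in S};Z)\ge\Hel(P_j^+,\bar P)+\Hel(P_j^-,\bar P)\ge\tfrac12\Hel(P_j^+,P_j^-).
\]
The indicators are independent, so the left sides sum to at most $I(S;Z)\le b\ln2$.
\end{proof}

\begin{lemma}
\label{lem:var}
Let $W$ be a function of a random variable $X$, with $\E W=0$ and $|W|\le R$. Let $Z$ take finitely many values and have conditional law $P_X$ given $X$. For every fixed law $Q$,
\[
\|\E[W|Z]\|_2^2\le8R^2\,\E\,\Hel(P_X,Q).
\]
\end{lemma}
\begin{proof}
Fix a value $z$, and put $\rho=\sqrt{P_X(z)}$ and $\bar\rho=\E\rho$. This value contributes $(\E W\rho^2)^2/\E\rho^2$ to the left side. Since $W$ is centered,
\[
(\E W\rho^2)^2=\big(\E[W(\rho-\bar\rho)(\rho+\bar\rho)]\big)^2\le4R^2\operatorname{Var}(\rho)\,\E\rho^2 .
\]
Now use $\operatorname{Var}(\rho)\le\E(\rho-\sqrt{Q(z)})^2$ and sum over $z$.
\end{proof}

\subsection{Frozen executions and stopped martingales}
In this subsection the skeleton is fixed. The \emph{public record} $\Omega$ consists of the transcripts of node 1 and of all hubs. For a fixed array $\omega$ of the same shape, let $Z_i^\omega$ be the transcript that $i\neq1$ produces when everything heard from node 1 and from the hubs is replaced by $\omega$. It is a function of the private variables of $\mathcal T_i$. Its first $k$ bits, denoted $Z^\omega_{i,\le k}$, depend on $\omega$ only through the rounds before $k$. The actual transcript of $i$ is $Z_i^\Omega$.

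For $\ell<h$, let $\mathcal F^\ell_0$ be generated by the skeleton, by $\xi_1$, by $(\xi_u,p_u)$ for $u\in M_\ell$, and by all private variables in the layers $V_{\ell+1},M_{\ell+1},\dots,V_h$. Obtain $\mathcal F^\ell_k$ by adding the first $k$ rounds of $\Omega$ and of the transcripts of $M_\ell$. For $u\in M_\ell$, let $\eta_u$ consist of its coins and the private variables of $\mathcal T_{c(u)}$. The next lemma is the usual rectangle property of protocols.

\begin{lemma}
\label{lem:rect}
Given $\mathcal F_k^\ell$, the variables $\eta_u$, $u\in M_\ell$, are independent. Each has its original law conditioned on $Z^\omega_{u,\le k}=z_u$, where $\omega$, $z_u$, $\xi_u$ and $p_u$ are held at their observed values.
\end{lemma}
\begin{proof}
Condition on $\mathcal F_0^\ell$, and fix a candidate history $(\omega,z)$ of $k$ rounds. By induction on the rounds, this history occurs exactly when three conditions hold:
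\begin{enumerate}
\item $Z^\omega_{u,\le k}=z_u$ for each $u\in M_\ell$;
\item $Z^\omega_{j,\le k}$ agrees with $\omega$ for each hub $j$ of level at most $\ell$;
\item node 1 and the hubs of higher levels respond to $(\omega,z)$ with the bits listed in $\omega$.
\end{enumerate}
The first two impose constraints on disjoint, independent families of private variables. The third involves none of these variables.
\end{proof}

Let $\hat s_i$ be $s_i$ clipped to $[-\kappa,\kappa]$. It is centered, and $\E(s_i-\hat s_i)^2\le e^{-\kappa^2/2}\le1/N$. Put
\[
R_\ell=\Delta\kappa(12\kappa)^\ell .
\]
For each fixed $\omega$ and each $v\in V_\ell$, we construct a function $W_v^\omega$ of the private variables of $\mathcal T_v$, and a filtration $(\mathcal A^\omega_{v,k})_{k=0}^b$ on these variables, such that:
\begin{enumerate}
\item[(P1)] $\E W_v^\omega=0$ and $|W_v^\omega|\le R_\ell$;
\item[(P2)] $Z^\omega_{v,\le k}$ is $\mathcal A^\omega_{v,k}$-measurable, and $W^\omega_{v,k}:=\E[W_v^\omega|\mathcal A^\omega_{v,k}]$ depends on $\omega$ only through the rounds before $k$.
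\end{enumerate}
In this construction, the private variables have their original independent laws.

For $v\in V_0$, take $W_v^\omega=\hat s_v$ and $\mathcal A^\omega_{v,k}=\sigma(\xi_v)$. Suppose that level $\ell$ has been constructed. For $u\in M_\ell$ and $c=c(u)$, define
\begin{equation}
X^\omega_{u,k}=\E[W_c^\omega\mid\xi_u,p_u,Z^\omega_{u,\le k}].
\label{eq:X}
\end{equation}
This martingale starts at zero and is bounded by $R_\ell$. The conditioning variables are determined by $\mathcal A^\omega_{c,k}$ and the private variables of $u$, and the latter are independent of $\mathcal T_c$. We may therefore replace $W_c^\omega$ by $W^\omega_{c,k}$ in \eqref{eq:X}. Thus $X^\omega_{u,k}$ also depends on $\omega$ only through the rounds before $k$.

Now take $v\in V_{\ell+1}$, and let $u$ range over its $\Delta$ mixers. Let $\mathcal A^\omega_{v,k}$ be generated by $\xi_v$ and the triples $(\xi_u,p_u,Z^\omega_{u,\le k})$. The martingales $X_u^\omega$ are independent. Advance them one bit at a time, ordering the bits first by round and then by slot. Their sum $S_v^\omega$ is then a martingale with $b\Delta$ steps, each of size at most $2R_\ell$.

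Say that $v$ \emph{overflows} if $|S_v^\omega|$ ever exceeds $10\kappa R_\ell$. Let $S^\omega_{v,\mathrm{stop}}$ be its value at the first such step, or its final value if there is none. Define
\begin{align}
W_v^\omega&=S^\omega_{v,\mathrm{stop}}+\hat s_v+\sum_u\hat s_u,\label{eq:W}\\
Q_v^\omega&=\sum_uX^\omega_{u,b}-S^\omega_{v,\mathrm{stop}}.\label{eq:Q}
\end{align}
Then $W_v^\omega$ is centered, and
\[
|W_v^\omega|\le(10\kappa+2)R_\ell+(\Delta+1)\kappa\le R_{\ell+1}.
\]
Also, $W^\omega_{v,k}$ is \eqref{eq:W} with the stopped martingale evaluated at the end of round $k$. This proves (P1) and (P2). The discarded part $Q_v^\omega$ is at most $2\Delta R_\ell$ in absolute value, and vanishes unless $v$ overflows.

We drop the superscript when these functions are evaluated at $\omega=\Omega$. Let $O_\ell$ be the number of nodes of $V_{\ell+1}$ that overflow in the actual execution. Let $\mathcal P$ be generated by the skeleton, $\xi_1$ and $\Omega$. It contains $\mathcal V$, and is contained in every $\mathcal F_b^\ell$.

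\begin{lemma}
\label{lem:decomp}
With expectations now including the skeleton,
\[
\Big\|\E\Big[\sum_{i\ne1}\hat s_i\Big|\mathcal P\Big]\Big\|_2\le\sum_{\ell\le h}R_\ell\sqrt{d_\ell}+\sum_{\ell<h}2\Delta R_\ell\sqrt{\E O_\ell}.
\]
\end{lemma}
\begin{proof}
Lemma \ref{lem:rect} gives $\E[W_{c(u)}|\mathcal F_b^\ell]=X_{u,b}$ for $u\in M_\ell$. Hence $W_{c(u)}$ and $X_{u,b}$ have the same conditional expectation given $\mathcal P$. Applying this together with \eqref{eq:W} and \eqref{eq:Q} at the levels $0,\dots,h-1$, we obtain
\begin{equation}
\E\Big[\sum_{i\ne1}\hat s_i\Big|\mathcal P\Big]=\E\Big[\sum_{\text{hubs }j}W_j+\sum_{\ell<h}\sum_{v\in V_{\ell+1}}Q_v\Big|\mathcal P\Big].
\label{eq:telescope}
\end{equation}

Fix $\ell<h$, and consider the martingales $Q^\omega_{v,k}=\E[Q_v^\omega|\mathcal A^\omega_{v,k}]$, $v\in V_{\ell+1}$, evaluated at $\omega=\Omega$. They start at zero. The increment in round $k$ is determined by $\mathcal F^\ell_{k-1}$ and the $k$-th bits of the mixers of $v$, because it uses only earlier rounds of $\Omega$. By Lemma \ref{lem:rect}, given $\mathcal F^\ell_{k-1}$ these bits have the same law as in the frozen execution, and are independent for different $v$. So the increments are conditionally centered and independent in the actual execution as well. Therefore
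\[
\Big\|\sum_{v\in V_{\ell+1}}Q_v\Big\|_2^2=\sum_{v\in V_{\ell+1}}\E Q_v^2\le4\Delta^2R_\ell^2\,\E O_\ell .
\]

The same argument applies to the martingales $W_{j,k}$ of the hubs of level $\ell+1$. Their initial values are sums of disjoint sets of the $\hat s_i$, so these too are orthogonal given the skeleton. For the hubs of level $0$, orthogonality is immediate. Thus the sum of $W_j$ over the hubs of any level $\ell$ has second moment at most $d_\ell R_\ell^2$. Conditional expectation is a contraction, and the lemma follows from \eqref{eq:telescope} by the triangle inequality.
\end{proof}

\subsection{Counting overflows}
\begin{lemma}
\label{lem:overflow}
For every $\ell<h$, $\E O_\ell\le3b$.
\end{lemma}
\begin{proof}
Fix $\pi\in\{0,1\}^b$, and consider the \emph{open-loop} execution in which node 1 sends $\pi$. Transcripts are then determined level by level. Let $O_\ell^\pi$ count the overflows in $V_{\ell+1}$ when $\omega$ is the resulting public record. We will show that
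\begin{equation}
\Pr(O_\ell^\pi\ge2b)\le3\cdot8^{-b}.
\label{eq:openloop}
\end{equation}
The actual execution coincides with the open-loop one whose $\pi$ is the actual transcript of node 1. So \eqref{eq:openloop} gives $\Pr(O_\ell\ge2b)\le3\cdot4^{-b}$. Since $b\ge\kappa$, it follows that $\E O_\ell\le2b+3N4^{-b}\le3b$.

To prove \eqref{eq:openloop}, condition on the orderings and the open-loop hub transcripts of all levels below $\ell$. These involve no private variables of the trees $\mathcal T_c$, $c\in V_\ell$. Hence the open-loop transcripts $Z_c$, $c\in V_\ell$, are independent of each other and of the orderings of level $\ell$. Call $(c,Z_c)$ an \emph{item}.

The transcript of a mixer $u\in M_\ell$ is a function $\phi_u(\xi_u,S)$ of its input and of the set $S$ of items that it hears. This function does not involve which of the items are hubs. For a set $K$ of items and a further item $z$, let $\lambda_u(K,z)$ be the average over $\xi_u$ of the distance $\Hel$ between the laws of
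\[
\phi_u(\xi_u,S\cup\{z\})\quad\text{and}\quad\phi_u(\xi_u,S),
\]
where $S$ is a uniform subset of $K$. Let $\lambda$ be the average of $\lambda_u$ over $u\in M_\ell$. By Lemma \ref{lem:hide}, every $K$ satisfies
\begin{equation}
\sum_{z\in K}\lambda(K\setminus\{z\},z)\le1.5\,b .
\label{eq:loo}
\end{equation}

\textbf{Step 1: the hubs hide a typical new item.} We turn \eqref{eq:loo} into an exponential tail bound, using the forward and reverse martingale argument of \cite{adenali}. Let $z_1,z_2,\dots$ be the items in the random order of level $\ell$, and let $K_p=\{z_1,\dots,z_p\}$. For $D\le p<2D$, put
\[
\alpha_p=\lambda(K_p,z_{p+1})\in[0,1],\qquad\beta_p=\E[\alpha_p\mid z_1,\dots,z_p].
\]

Condition on the set of all items and on $z_{p+2},z_{p+3},\dots$. This determines $\alpha_{p'}$ for $p'>p$, and leaves $z_{p+1}$ uniform in $K_{p+1}$. By \eqref{eq:loo}, the conditional mean of $\alpha_p$ is at most $1.5b/D$. Since $e^x\le1+2x$ on $[0,1]$, iterating gives $\E\exp(\sum_p\alpha_p)\le e^{3b}$.

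In the forward direction, $e^{-x}\le1-0.6x$ on $[0,1]$ gives $\E\exp(0.6\sum_p\beta_p-\sum_p\alpha_p)\le1$. The Cauchy--Schwarz inequality yields $\E\exp(0.3\sum_p\beta_p)\le e^{1.5b}$. So, except with probability $e^{-3b}\le8^{-b}$,
\begin{equation}
\sum_p\beta_p\le15\,b.
\label{eq:beta}
\end{equation}

\textbf{Step 2: few collectors have many poorly hidden slots.} Condition on the ordered hubs of level $\ell$ and their transcripts, and suppose that \eqref{eq:beta} holds. There remain $n=|M_\ell|\ge2D\Delta$ collectors in $V_\ell$, and $\nu_\ell=n+d_\ell\le2n$. For a mixer $u$ and a remaining collector $c$, put
\[
F(u,c)=\frac1D\sum_{p=D}^{2D-1}\E_{Z_c}\,\lambda_u\big(K_p,(c,Z_c)\big)\in[0,1].
\]
Each $\beta_p$ is the average of $\E_{Z_c}\lambda(K_p,(c,Z_c))$ over at most $2n$ collectors, which include the remaining ones. By \eqref{eq:beta}, the average of $F$ over the $n^2$ pairs is therefore at most $30b/D$. Call a pair \emph{leaky} if $F(u,c)>1/\Delta$. At most $30b\Delta n^2/D$ pairs are leaky.

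The slots are filled by two independent uniform orderings. While at most $n/2$ slots have been filled, the next one is leaky with conditional probability at most $120b\Delta/D\le1/(2\Delta)$. Call $v\in V_{\ell+1}$ \emph{crowded} if it has at least $\kappa$ leaky slots. Note that $\kappa b\le n/2$. A union bound over the choices of $b$ collectors, and of $\kappa$ slots for each, gives
\[
\Pr(\text{at least $b$ crowded})\le N^b\Delta^{\kappa b}(2\Delta)^{-\kappa b}\le8^{-b}.
\]

\textbf{Step 3: other collectors rarely overflow.} Condition also on the contents of the slots. The parts of $\omega$ and of the skeleton that affect the trees $\mathcal T_v$, $v\in V_{\ell+1}$, are now fixed. The private variables of these trees still have their original independent laws. In particular, the overflow events are independent.

Apply Lemma \ref{lem:var} to \eqref{eq:X}, conditionally on $(\xi_u,p_u)$. For the reference law, take that of $\phi_u(\xi_u,S)$ with $S$ a uniform subset of $K_{p_u}$. This gives
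\[
\E(X_{u,b}^\omega)^2\le8R_\ell^2F(u,c(u)).
\]
If $v$ is not crowded, the values of $F$ in its slots sum to at most $(\kappa-1)+1=\kappa$. By independence and the bound $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E\exp\Big(\pm\sum_uX^\omega_{u,b}/R_\ell\Big)\le e^{8\kappa}.
\]
By Doob's maximal inequality, $v$ overflows with probability at most $2e^{-2\kappa}\le1/(8N)$. The probability that at least $b$ uncrowded collectors overflow is thus at most $N^b(8N)^{-b}=8^{-b}$.

Adding the three failure probabilities proves \eqref{eq:openloop}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core}]
The term $s_1$ and the sum of the clipping errors each have $L^2$ norm at most $1$. Since $\mathcal V\subseteq\mathcal P$, Lemmas \ref{lem:decomp} and \ref{lem:overflow} give
\[
\Big\|\E\Big[\sum_is_i\Big|\mathcal V\Big]\Big\|_2\le2+2R_h\big(\sqrt{7D\Delta}+2\Delta\sqrt{3b}\big).
\]
The square of the right side is $O(b\Delta^5\kappa^3(12\kappa)^{2L-2})$. Include the factor $\kappa$ for the idle rounds, and use $\Delta\le2N^{1/L}$ and $\kappa\le5\log N$. This gives \eqref{eq:gamma} for a suitable $c_0$.
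\end{proof}

\subsection{From the noise sum to the estimation error}
The remaining argument is a Gaussian form of the van Trees inequality \cite{gill}, which is applied to communication protocols in \cite{barnes}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Use the graph of Proposition \ref{prop:core} with $b=TB$. We may assume that $g^Te_1[k]$ is square integrable. With $J$ as in \eqref{eq:kalman}, put $\psi=J^{-1}\Phi_k^Tg$ and $\gamma_t=C[t]\Phi_t\psi$, and define
\[
U=-\psi^T\zeta+\sum_{t=0}^k\sum_{i=1}^N\gamma_t^Tv_i[t].
\]
For $t\le k$ we have $\E[Uy_i[t]]=-\gamma_t+\gamma_t=0$. By joint Gaussianity, $U$ is independent of all measurements up to time $k$, taken together with the graph and the random bits. It is therefore independent of $\hat x_1[k]$, and
\begin{equation}
\E[U\,g^Te_1[k]]=g^T\Phi_k\psi=g^TP[k]g.
\label{eq:score}
\end{equation}

Let $\mathcal O$ be generated by $\zeta$, the random bits, and the measurement noises before $t_0$. Write $U=U_0+\sigma\sum_is_i$, where $U_0$ is $\mathcal O$-measurable, $\sigma^2=\sum_{t=t_0}^k\|\gamma_t\|^2$, and $s_i$ is a standard normal function of $\xi_i=(v_i[t])_{t=t_0}^k$.

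Given $\mathcal O$, the algorithm from time $t_0$ on is a protocol as in Proposition \ref{prop:core}, with each step split into $B$ rounds. Since $\sum_is_i$ is centered and independent of $\mathcal O$,
\begin{align*}
\|\E[U|\mathcal O,\mathcal V]\|_2^2&\le\|\psi\|^2+N\sum_{t<t_0}\|\gamma_t\|^2+TB\Gamma\sigma^2\\
&=\psi^TJ\psi=g^TP[k]g.
\end{align*}
The error $e_1[k]$ is determined by $\mathcal O$ and $\mathcal V$. We may thus replace $U$ by $\E[U|\mathcal O,\mathcal V]$ in \eqref{eq:score}, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
\begin{proof}
\textbf{Message length:} A message holds $O(m\log N)$ paths of at most $\tau+1$ identifiers, at most $\tau$ packets, and one total. Stamps are sent as ages. This takes $O(m\tau\log^2N+\tau r\log N)$ bits, which is at most $B$ if $c_1$ is large enough.

\textbf{Count:} Consider a frame that lies within $[k-t,k)$. Node 1 obtains a shortest path from each probing node, and every node receives the list. Each node $i\ne1$ on a listed path then has a parent that hears it, is one hop closer to node 1, and is itself on a listed path. Later frames in $[k-t,k)$ replace such pointers only by others of the same kind.

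The interval $[k-t,k-2\tau)$ contains at least $\lfloor t/(2\tau)\rfloor-2\ge t/(8\tau)$ consecutive frames. Take the largest $g\le\lceil\log N\rceil$ with $2^g\le t/(8\tau)$. Every node with identifier at most $2^gm$ probes in one of these frames. The packets of all these nodes with stamps in $[k-2\tau,k-\tau]$ therefore reach node 1 in time. So each total with such a stamp has count at least $\min\{N,tm/(16\tau)\}$. By line 4, every node holds one of these totals at time $k$.

\textbf{Accuracy:} Packets are never duplicated. Hence $\Sigma\equiv\sum_{j\in\mathcal I}Y_j[s]$ modulo $N^3$, for a set $\mathcal I$ of $n$ distinct nodes that does not depend on the noise. Consider one coordinate. Let $\bar v$ be the mean of $v_j[s]$ over $\mathcal I$, and put $\delta=\sum_{j\in\mathcal I}(Y_j[s]-Y_i[s])$. Then $|\delta|\le Nn(|\bar v-v_i[s]|+1)$.

We have $|\delta'|\le|\delta|$, and $\delta'=\delta$ unless $|\delta|\ge N^3/2$. Thus $|\delta'-\delta|\le4\delta^2/N^3$. The error of $\bar y_i$ in this coordinate is therefore at most
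\[
|\bar v|+\frac1N+\frac4N\big(|\bar v-v_i[s]|+1\big)^2,
\]
whose second moment is $O(1/n)$.
\end{proof}

\section{Proof of Corollary \ref{cor:law}}
\begin{proof}
Removing the process noise can only decrease the Kalman variance. If $k\ge t_0+t_a$, then $Na^{2t_0}\le a^{2k}$, and the variance in Theorem \ref{thm:lower} satisfies
\begin{equation}
P[k]\ge\frac{a^{2k}}{1+N\sum_{j<t_0}a^{2j}+TB\Gamma\sum_{j\le k}a^{2j}}\ge\frac{c_a}{TB\Gamma}.
\label{eq:scalar}
\end{equation}
Conditioning on the earlier graphs proves (i).

For the lower bound in (ii), take $L=\lfloor\min\{\tau/2,\sqrt{\log N}\}\rfloor$, so that $\Gamma=N^{o(1)}$. Take $T=t+t_a$ and $t_0=k-T$, and use complete graphs before $t_0$. By Theorem \ref{thm:lower} and \eqref{eq:scalar}, some graph in the support of the distribution forces an error of at least $N^{-o(1)}/(tB)$. Every algorithm also has error at least that of the centralized filter, which is $\Omega(1/N)$ for fixed $a$. Finally, at time $k$ a node sees $w[k-1]$ only through its own measurement, so its error is at least $q/(1+q)\ge q/2$. The largest of these three bounds is at least a third of their sum.

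For the upper bound, run Algorithm \ref{alg:main} and set $\hat x_i[k]=a^{k-s}\bar y_i$. A node that holds no total outputs $y_i[k]$. Under the hypotheses of Theorem \ref{thm:upper},
\[
\E e_i[k]^2\le2a^{4\tau}(c_2/n+2\tau q).
\]
Since $\tau=o(\log N)$, we have $a^{4\tau}=N^{o(1)}$ and $n\ge N^{-o(1)}\min\{N,tB\}$.
\end{proof}

\end{document}
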